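\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, booktabs, hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rseq}{\rho_{\mathrm{seq}}}
\newcommand{\rfix}{\rho_{\mathrm{fix}}}
\newcommand{\rany}{\rho_{\mathrm{any}}}

\title{The Price of Sequential Search\\ in Alternative Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Alternative feature selection asks for several feature sets of size~$k$ and high total quality, any two of which share at most $t$~features.
It is much faster to optimize the sets one after another than to optimize them together.
We ask how much quality this shortcut can cost and whether the cost is avoidable.
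For univariate feature qualities, we prove that the worst-case ratio between exact sequential and simultaneous search is $\Theta(t \cdot k^{-t/(t+1)})$, uniformly for $1 \le t < k$.
For a fixed dissimilarity threshold~$\tau$ and growing~$k$, the ratio tends to $\sqrt{1-\tau}$ if the number of alternatives grows subexponentially, and to $1-\tau$ if it is unrestricted.
Most of this loss is avoidable:
One fixed list of sets of feature ranks, chosen without knowing the data or the number of alternatives, loses only a factor of $O(\log^2(2k/t))$.
In the subexponential case, the ratio of the best fixed list tends to $(1+\frac12\ln\frac{1}{1-\tau})^{-1/2}$.
For $t=1$, we build an explicit list from arithmetic progressions that has ratio $\Theta(1/\sqrt{\log k})$, and we show that no sequential method improves on it by more than a constant factor.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

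\paragraph{Motivation}

A single predictive feature set can hide other, equally good explanations of a dataset.
Bach~\cite{bach2023finding} therefore introduced \emph{alternative feature selection}, which produces several feature sets with bounded pairwise overlap.
\emph{Simultaneous search} optimizes all sets together.
\emph{Sequential search} repeatedly takes the best set that is compatible with the earlier ones.
The latter lets users stop at any time.
In Bach's experiments, it was also up to three orders of magnitude faster, at nearly the same average quality.
These findings make sequential search the natural default, so one would like to know what it guarantees.

\paragraph{Problem statement}

We study two questions.
First, which fraction of the simultaneous optimum does sequential search retain in the worst case?
Second, is the loss inherent in letting users stop at any time, or does it come from always taking the best available set?
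Neither question concerns computational hardness, as both remain meaningful with unlimited solver time.
We consider univariate feature qualities, summed over the alternatives.

\paragraph{Related work}

Let $k$ be the feature-set size and $t$ the admissible overlap.
\cite{bach2023finding} gives an example in which sequential search reaches quality~50 instead of~54.
It also proves the ratio $t/k$ for the heuristic \emph{Greedy Replacement}, and the same argument applies to exact sequential search.
We know of no better published guarantee for sequential search and of no previous study of either question.
Section~\ref{sec:related} discusses neighboring problems and the origins of our techniques.

\paragraph{Contributions}

We make three contributions, summarized in Table~\ref{tab:results}.

First, we determine the worst-case ratio of exact sequential search for all $k$ and~$t$, up to a factor of~12.
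For a moderate number of alternatives, we determine it asymptotically as $\sqrt{t/k}$.

Second, we study \emph{fixed lists}, which prescribe the feature ranks in each alternative without looking at the qualities.
\emph{Greedy Replacement} is such a list.
We show that the best fixed list loses only a polylogarithmic factor in $k/t$, whereas exact sequential search loses a polynomial one.
For a moderate number of alternatives, we again obtain the asymptotic ratio.
For example, with large feature sets that must differ in 90\% of their features, the limiting ratios are $0.10$ for \emph{Greedy Replacement}, $0.32$ for exact sequential search, and $0.68$ for the best fixed list.

Third, we analyze the cost of the option to stop.
For a moderate number of alternatives, it is at most a factor of $2+o(1)$.
For $t=1$ and arbitrarily many alternatives, it is $\Theta(\sqrt{\log k})$, and an explicit fixed list attains this order.

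\begin{table}[t]
\centering
\caption{Worst-case fraction of the simultaneous optimum. Here, $\ell = \log(2k/t)$, and Definition~\ref{def:moderate} specifies the moderate regime.}
\renewcommand*{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
& $M$ sets, & \multicolumn{2}{c}{Any number of sets} \\
\cmidrule(lr){3-4}
& moderate regime & Any $t$ & $t=1$ \\
\midrule
Guarantee in \cite{bach2023finding} & $t/k$ & $t/k$ & $1/k$ \\
Exact sequential & $\sim \sqrt{t/k}$ & $\Theta(t k^{-t/(t+1)})$ & $\Theta(k^{-1/2})$ \\
Best fixed list & $\sim (1+\frac12\ln\frac kt)^{-1/2}$ & $\Omega(\ell^{-2})$, $O(\ell^{-1/2})$ & $\Theta(\ell^{-1/2})$ \\
\bottomrule
\end{tabular}
\label{tab:results}
\end{table}

\paragraph{Outline}

Section~\ref{sec:fundamentals} fixes the model and collects tools.
Section~\ref{sec:main} presents our results.
Section~\ref{sec:related} places them in the literature, and Section~\ref{sec:conclusion} lists what remains open.
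Appendix~\ref{sec:appendix} supplies three deferred proofs.

\section{Fundamentals}
\label{sec:fundamentals}

This section sets up notation (cf.~Section~\ref{sec:notation}) and adapts standard combinatorial tools to our setting (cf.~Section~\ref{sec:tools}).

\subsection{Notation}
\label{sec:notation}

Let $\N=\{1,2,\dots\}$ and $[N]=\{1,\dots,N\}$.
We write $x(G)=\sum_{j\in G}x_j$ for a vector~$x$ and use $\|\cdot\|$ for the Euclidean norm.
The symbol $\gtrsim$ hides a positive absolute constant.

We identify features with their ranks, so the feature qualities satisfy $q_1\ge q_2\ge\dots\ge0$.
We assume $q_1>0$ and set $q_j=0$ for ranks beyond the number of features~$n$.
A feature set~$F$ has quality $Q(F)=q(F)$.
Two sets of size~$k$ have Dice dissimilarity at least~$\tau$ exactly if they share at most $t=\lfloor(1-\tau)k\rfloor$ features~\cite{bach2023finding}.
Throughout, $1\le t<k$, since sequential search loses nothing for $t\in\{0,k\}$.
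A search for $a$~alternatives yields $m=a+1$ sets.

A \emph{list} is a finite or infinite sequence $S=(S_1,S_2,\dots)$ of subsets of~$\N$ with $|S_l|\le k$ and $|S_l\cap S_{l'}|\le t$ for $l\ne l'$.
Simultaneous search attains
\[
\OPT_m(q)=\max_{S}\sum_{l\le m}Q(S_l).
\]
A \emph{run} of exact sequential search is a list $(G_1,G_2,\dots)$ in which each~$G_l$ has maximum quality among all sets that extend $(G_1,\dots,G_{l-1})$ to a list.

\cite{bach2023finding} mostly uses sets of size exactly~$k$.
If $n\ge mk$, one can fill smaller sets with features that occur in no other set.
Thus, in this case, the distinction affects neither $\OPT_m$ nor the optimal value of a sequential step.
All our negative results use such instances, padded with features of quality zero.

Next, we count how often a list uses the $N$~best features:
\[
C_S(m,N)=\sum_{l\le m}|S_l\cap[N]|,\qquad Z(m,N)=\max_S C_S(m,N)=\OPT_m(\one_{[N]}).
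\]
By splitting the entries or the ranks into groups, one sees that $Z$ is subadditive in each argument.
It is also non-decreasing.
For $y>t$, let $D(N,y)$ be the maximum number of $y$-subsets of~$[N]$ with pairwise overlap at most~$t$.
We call a family attaining this number a \emph{maximum packing}.
Finally, we use the concave function
\[
f(u)=\min\{u,\sqrt{tu},k\}\qquad(u\ge0).
\]

\subsection{Combinatorial Tools}
\label{sec:tools}

\paragraph{Counting overlaps}

The \emph{profile} of $m$~sets is the vector~$p$ in which $p_j$ is the fraction of the sets that contain~$j$.
The following is the double counting behind the Johnson bound~\cite{johnson1962new}.

\begin{proposition}[Bounds on profiles]
\label{prop:johnson}
The profile~$p$ of a list with $m$~entries satisfies, for each $G\subseteq\N$,
\begin{equation}
\sum_{j\in G}p_j^2\le\frac{p(G)}{m}+\Big(1-\frac1m\Big)t .
\label{eq:johnson}
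\end{equation}
Consequently, $\|p\|^2\le t+k/m$ and $Z(m,N)\le N+m\sqrt{tN}$. Further,
\begin{equation}
Z(m,N)\le mf(N)+\min\{N,mk\},\qquad Z(m,N)\le\Big(1+\frac{k}{tm}\Big)mf(N).
\label{eq:z-upper}
\end{equation}
\end{proposition}

\begin{proof}
The sum $\sum_j mp_j(mp_j-1)$ adds up the overlaps of all ordered pairs of entries, so it is at most $m(m-1)t$.
All its terms are non-negative, which gives Equation~\ref{eq:johnson}.
The choice $G=\N$ bounds $\|p\|^2$.
For $G=[N]$, Cauchy--Schwarz gives $p(G)^2\le N(p(G)/m+t)$ and hence $p(G)\le N/m+\sqrt{tN}$.
If $f(N)\in\{N,k\}$, Equation~\ref{eq:z-upper} follows from $Z(m,N)\le m\min\{N,k\}$.
Otherwise, it follows from $Z(m,N)\le\min\{mk,N+mf(N)\}$ and $N\le(k/t)f(N)$.
\end{proof}

\paragraph{Rounding}

Let $Y$ be a sum of independent 0-1 variables with mean at most~$\theta u$, where $0<\theta<1$.
The Chernoff bound states that
\begin{equation}
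\Pr[Y\ge u]\le(\theta e^{1-\theta})^u\le e^{-(1-\theta)^2u/2}.
\label{eq:chernoff}
\end{equation}
For an integer $M\ge2$, we define
\[
\eta=\eta(t,M)=\sup_{0<\theta<1}\theta\big(1-M(\theta e^{1-\theta})^t\big).
\]
We have $\eta\to1$ if $\ln M=o(t)$.
Also, $\theta=(2M)^{-1/t}/e$ shows that $\eta\ge(2M)^{-1/t}/(2e)$ always holds.
Randomized rounding with alterations~\cite{srinivasan2001new} yields the next statement (cf.~Appendix~\ref{sec:appendix} for the proof).

\begin{proposition}[Rounding fractional feature sets]
\label{prop:rounding}
Let $k'$ be an integer with $t\le k'\le k$, and let $x\in[0,1]^\N$ have finite support and $x(\N)\le k'$.
Among the subsets of this support with at most $k'$~elements, the following exist:
\begin{enumerate}
\item[(i)] Given fewer than $M$ sets $G_i$ with $x(G_i)\le t$, a set~$F$ with $Q(F)\ge\eta\langle q,x\rangle$ and $|F\cap G_i|\le t$ for all~$i$.
\item[(ii)] If $\|x\|^2\le t$, a list whose first $m$ entries have total quality at least $\eta m\langle q,x\rangle$ for each $m\le M$.
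\end{enumerate}
\end{proposition}

Part~(ii) with $x=(f(N)/N)\one_{[N]}$ shows that
\begin{equation}
Z(M,N)\ge\eta Mf(N).
\label{eq:z-lower}
\end{equation}

\paragraph{Packings}

R\"odl~\cite{rodl1985packing} proved that, for fixed $k>t$ and $N\to\infty$,
\begin{equation}
D(N,k)=(1-o(1))\binom{N}{t+1}\Big/\binom{k}{t+1}.
\label{eq:rodl}
\end{equation}
Equivalently, a maximum packing covers all but $o(N^{t+1})$ of the $(t+1)$-subsets of~$[N]$.
We also use the \emph{line construction}.
For a prime~$P$ and $y\le P$, restrict the affine functions on $\mathbb{F}_P$ to $y$~fixed arguments.
Their graphs are $P^2$~sets of size~$y$ on $yP$~points with pairwise overlap at most one.

\section{The Price of Sequential Search}
\label{sec:main}

We first define the ratios of interest (cf.~Section~\ref{sec:ratios}).
We then analyze exact sequential search (cf.~Section~\ref{sec:exact}), fixed lists (cf.~Section~\ref{sec:fixed}), and arbitrary sequential methods (cf.~Section~\ref{sec:any}).

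\subsection{Worst-Case Ratios}
\label{sec:ratios}

\begin{definition}[Worst-case ratios]
The \emph{ratio} of a list~$S$ at~$m$ is $\rho(S,q,m)=\sum_{l\le m}Q(S_l)/\OPT_m(q)$.
For a set $\mathcal{M}\subseteq\N$ of points at which the user may stop, let
\begin{align*}
\rseq(\mathcal{M})&=\inf_q\ \inf_{\text{runs }G}\ \inf_{m\in\mathcal{M}}\rho(G,q,m)&&\text{(exact sequential search)},\\
\rfix(\mathcal{M})&=\sup_S\ \inf_q\ \inf_{m\in\mathcal{M}}\rho(S,q,m)&&\text{(best fixed list)},\\
\rany(\mathcal{M})&=\inf_q\ \sup_S\ \inf_{m\in\mathcal{M}}\rho(S,q,m)&&\text{(best sequential method)}.
\end{align*}
\end{definition}

All three quantities depend on $k$ and~$t$, and $\rany$ is the largest.
They are all at least $t/k$, because the set~$[t]$ extends every list and $Q([t])\ge(t/k)Q([k])$.
This is the argument of~\cite{bach2023finding}.
Our asymptotically exact results concern the following regime.

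\begin{definition}[Moderate regime]
\label{def:moderate}
A sequence of parameters $(k,t,M)$ is \emph{moderate} if $Mt/k\to\infty$ and $\ln M=o(t)$.
\end{definition}

For fixed $\tau\in(0,1)$, this means that $M$ tends to infinity subexponentially in~$k$.

\subsection{Exact Sequential Search}
\label{sec:exact}

\subsubsection{Moderately Many Alternatives}

A greedily chosen set cannot overlap much with the average optimal set.
Hence, a scaled copy of the optimal profile remains fractionally feasible in every step.

\begin{proposition}[Square-root law]
\label{prop:sqrt}
For all $M\ge2$,
\[
\eta\sqrt{t/k}\ \le\ \rseq([M])\ \le\ \rseq(\{M\})\ \le\ \frac1\eta\Big(1+\frac{k}{tM}\Big)\sqrt{t/k}.
\]
In the moderate regime, both ratios are $(1+o(1))\sqrt{t/k}$.
\end{proposition}

\begin{proof}
Fix $q$, a run~$G$, and $m\le M$.
Let $\alpha=t/k$, let $p$ be the profile of an optimal list with $m$~entries, and let $V=\langle q,p\rangle=\OPT_m(q)/m$.
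Let $y$ be the positive root of
\begin{equation}
y^2=\frac ym+\Big(1-\frac1m\Big)\alpha .
\label{eq:root}
\end{equation}
At $y=\sqrt\alpha$, the left side is at most the right side, so the root satisfies $y\ge\sqrt\alpha$.
For each entry~$G_l$, Cauchy--Schwarz and Equation~\ref{eq:johnson} give
\[
p(G_l)^2\le k\Big(\frac{p(G_l)}m+\Big(1-\frac1m\Big)t\Big),
\]
and therefore $p(G_l)\le ky$.
Thus, $x=(\alpha/y)p$ satisfies $x\le p$ and $x(G_l)\le t$ for all~$l$.
By Proposition~\ref{prop:rounding}(i), each of the first $m$ steps has a candidate of quality at least $\eta\alpha V/y$.
Moreover, $Q(G_1)=Q([k])\ge V$.
Using Equation~\ref{eq:root}, we obtain
\[
\sum_{l\le m}Q(G_l)\ge\eta V\Big(1+(m-1)\frac\alpha y\Big)=\eta\,y\,mV\ge\eta\sqrt\alpha\,\OPT_m(q).
\]

For the upper bound, let $q=\one_{[k]}$.
Every run starts with~$[k]$, so its first $M$ entries have total quality $k+(M-1)t$.
By Equation~\ref{eq:z-lower}, $\OPT_M(q)\ge\eta M\sqrt{tk}$.
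\end{proof}

The bad instance is simple:
Exactly $k$~features are useful, and the first set takes them all.

\subsubsection{Arbitrarily Many Alternatives}

Without a bound on the number of alternatives, the exponent $1/2$ changes to $t/(t+1)$.

\begin{proposition}[Ratio of exact sequential search]
\label{prop:general}
For all $1\le t<k$,
\[
\tfrac14\,t\,k^{-t/(t+1)}\ \le\ \rseq(\N)\ \le\ 3\,t\,k^{-t/(t+1)}.
\]
\end{proposition}

\begin{proof}
\emph{Lower bound.}
Fix $q$, $m$, a run~$G$, and an optimal list $(O_1,\dots,O_m)$.
Let $\Sigma=\sum_{l\le m}Q(G_l)$, and let $H$ consist of all $(t+1)$-sets contained in one of $G_1,\dots,G_m$.
Then
\begin{equation}
\sum_{E\in H}Q(E)\le\binom{k-1}{t}\Sigma\le\frac{k^t}{t!}\Sigma .
\label{eq:shadow}
\end{equation}
A set of size at most~$k$ that contains no member of~$H$ is a candidate in all $m$~steps.
Hence, its quality is at most $\Sigma/m$.

We extract such a set from each~$O_i$.
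Retain each element independently with probability~$\lambda$, and then delete a lowest-quality element of each fully retained member of~$H$.
Taking expectations gives
\[
\frac\Sigma m\ge\lambda Q(O_i)-\lambda^{t+1}\sum_{E\in H,\ E\subseteq O_i}\frac{Q(E)}{t+1}.
\]
Each $E\in H$ lies in at most one~$O_i$.
Summing over~$i$ and applying Equation~\ref{eq:shadow} yields
\[
\Sigma\ge\lambda\,\OPT_m(q)-\frac{\lambda^{t+1}k^t}{(t+1)!}\,\Sigma .
\]
Choose $\lambda=\frac{t+1}{e}k^{-t/(t+1)}$.
Since $k\ge t+1$, we have $\lambda\le(t+1)^{1/(t+1)}/e<1$.
By Stirling's bound, the coefficient $\lambda^{t+1}k^t/(t+1)!$ is at most $1/\sqrt{4\pi}$.
As $e(1+1/\sqrt{4\pi})<4$, the lower bound follows.

\emph{Upper bound.}
Let $c=\lceil k^{1/(t+1)}\rceil$, $q=\one_{[cN]}$, and $m=D(cN,k)$, so that $\OPT_m(q)=mk$.
We let $N\to\infty$.
Split $[cN]$ into $c$~parts of size~$N$, and take a maximum packing of $k$-sets in each part.
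These sets form a list, and each has the highest possible quality~$k$.
Hence, some run starts with them.
By Equation~\ref{eq:rodl}, their number is $(c^{-t}+o(1))m$.

A later entry with more than $t$~features in one part contains a $(t+1)$-subset that the packing of this part leaves uncovered.
No two entries share such a subset, so there are only $o(N^{t+1})=o(m)$ entries of this kind.
All other later entries have quality at most~$ct$.
With $c\le2k^{1/(t+1)}$, we conclude that
\[
\rseq(\N)\le c^{-t}+ct/k\le(1+2t)\,k^{-t/(t+1)}.\qedhere
\]
\end{proof}

For fixed~$\tau$, an unbalanced version of this construction removes the constant factor (cf.~Appendix~\ref{sec:appendix} for the proof).

\begin{proposition}[Limit for unrestricted numbers of alternatives]
\label{prop:limit}
For fixed $\tau\in(0,1)$ and $k\to\infty$, we have $\rseq(\N)\to1-\tau$.
\end{proposition}

Thus, in this limit, solving every step exactly guarantees no more than \emph{Greedy Replacement} does.

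\paragraph{Limitations}

The upper bounds in Propositions~\ref{prop:general} and~\ref{prop:limit} use very many alternatives and an unfavorable choice among equally good sets.
The upper bound in Proposition~\ref{prop:sqrt} and all lower bounds hold under every tie-breaking rule.

\subsection{Fixed Lists}
\label{sec:fixed}

Every quality vector is a non-negative combination $q=\sum_N(q_N-q_{N+1})\one_{[N]}$.
The quality of a list is linear in~$q$, while $\OPT_m(q)\le\sum_N(q_N-q_{N+1})Z(m,N)$.
Hence, it suffices to analyze qualities of the form $\one_{[N]}$:
\begin{equation}
\inf_q\rho(S,q,m)=\inf_{N\in\N}\frac{C_S(m,N)}{Z(m,N)}.
\label{eq:threshold}
\end{equation}

\begin{example}[\emph{Greedy Replacement} as a fixed list]
Each entry of this list consists of~$[t]$ and the next $k-t$ unused ranks.
For $N=\lceil k^2/t\rceil$, we have $C_S(M,N)\le Mt+N$, while $Z(M,N)\ge\eta Mk$.
Thus, for fixed~$\tau$, its worst-case ratio at~$M$ tends to $1-\tau$ in the moderate regime.
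\end{example}

\subsubsection{Moderately Many Alternatives}

A better list uses rank~$j$ with a frequency roughly proportional to $1/\sqrt j$ for $t\le j\le k^2/t$.
Define
\[
\sigma=\Big(1+\frac12\ln\frac kt\Big)^{-1/2},\qquad w_j=f(j)-f(j-1).
\]
The vector~$w$ is non-increasing, has finite support, and has entries in $[0,1]$.
We have $\int_0^\infty f'(u)^2\,du=t+\int_t^{k^2/t}\frac{t}{4u}\,du=t/\sigma^2$.
Further, $\int_j^{j+1}f'^2\le w_j^2\le\int_{j-1}^jf'^2$ by concavity and Cauchy--Schwarz.
Therefore,
\begin{equation}
t/\sigma^2-1\le\|w\|^2\le t/\sigma^2 .
\label{eq:w}
\end{equation}

\begin{proposition}[Best fixed list for moderately many alternatives]
\label{prop:fixed-moderate}
Let $M\ge2$.
\begin{enumerate}
\item[(i)] $\rfix(\{M\})\le\dfrac{\sigma}{\eta}\sqrt{\dfrac{t+k/M}{t-\sigma^2}}$.
\item[(ii)] Let $h\ge2$ be an integer with $\ln M\le\lfloor t/h\rfloor/(4h^2)$, and let $\sigma_h=(1-1/h)^3\sigma$.
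There is one list whose ratio, for all~$q$ and all $m\le M$, is at least
\[
\max\Big\{\frac{\sigma_h}{1+k/(tm)},\ \min\Big\{\sigma_h,\frac1{2h}\Big\}\Big\}.
\]
\end{enumerate}
In the moderate regime, $\rfix(\{M\})=(1+o(1))\sigma$ and $\rfix([M])=\Theta(\sigma)$.
If also $k/t\to\infty$, then $\rfix([M])=(1+o(1))\sqrt{2/\ln(k/t)}$.
\end{proposition}

\begin{proof}
(i) Let $p$ be the profile of a list with $M$~entries that has ratio at least~$\rho$ at~$M$ for all~$q$.
By Equation~\ref{eq:z-lower}, $p([N])\ge\rho\eta f(N)=\rho\eta\,w([N])$ for all~$N$.
Hence,
\[
\|p\|\,\|w\|\ge\langle p,w\rangle=\sum_N(w_N-w_{N+1})\,p([N])\ge\rho\eta\|w\|^2 .
\]
Now apply $\|p\|^2\le t+k/M$ and Equation~\ref{eq:w}.

(ii) Let $\varepsilon=1/h$, $\theta=1-\varepsilon$, and $c=\lfloor t/h\rfloor$.
The assumption implies $c\ge1$, so $h\le t$.
Draw independent sets $X_1,\dots,X_M$, each containing rank~$j$ independently with probability $\theta\sigma w_j$.
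Then $|X_l\cap[N]|$ has mean $\mu_N=\theta\sigma f(N)$.
We exclude two kinds of events.

The first is $|X_l\cap X_{l'}|\ge\theta t$ for a pair $l\ne l'$.
This overlap has mean at most $\theta^2t$ by Equation~\ref{eq:w}.
As $\theta t\ge c$, Equation~\ref{eq:chernoff} bounds the probability by $e^{-\varepsilon^2c/2}$.

The second, for a given~$l$, is that $|X_l\cap[N]|<\theta\mu_N$ for some~$N$ with $\mu_N\ge c$.
The process
\[
R_N=\exp\big(-\varepsilon|X_l\cap[N]|+(1-e^{-\varepsilon})\mu_N\big)
\]
is a non-negative supermartingale with $R_0=1$.
Since $1-e^{-\varepsilon}\ge\varepsilon-\varepsilon^2/2$, the event forces $\sup_NR_N\ge e^{\varepsilon^2c/2}$.
By Ville's maximal inequality, its probability is at most $e^{-\varepsilon^2c/2}$.

There are $M(M+1)/2<M^2$ events, each of probability at most~$M^{-2}$.
Fix an outcome avoiding all of them, and let $Y_l=X_l\cup[c]$.
These sets have pairwise overlap at most $\theta t+c\le t$.
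They satisfy $|Y_l\cap[N]|\ge\theta\mu_N$ for every~$N$, since $\mu_N<c$ implies $\mu_N\le\min\{N,c\}$.

Let $k'=\lfloor k/h\rfloor$.
The entry~$S_l$ has two parts.
For the shared part, take the $k-k'$ smallest elements of~$Y_l$, or all of them if there are fewer, and replace each~$j$ by the $j$-th positive integer not divisible by~$h$.
The private part is $\{hi:(l-1)k'<i\le lk'\}$.
The entries form a list.

At least $\theta N$ elements of~$[N]$ are not divisible by~$h$, and $f(\theta N)\ge\theta f(N)$ by concavity.
As $k-k'\ge\theta k$, each shared part has at least $\sigma_hf(N)$ elements in~$[N]$.
The second inequality in Equation~\ref{eq:z-upper} now gives the first guarantee.
If $N\ge h$, the first $m$ private parts add $\min\{\lfloor N/h\rfloor,mk'\}\ge\min\{N,mk\}/(2h)$ elements, and the first inequality in Equation~\ref{eq:z-upper} gives the second guarantee.
If $N<h$, then $Z(m,N)=mf(N)$, and the shared parts suffice.

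In the moderate regime, $t\to\infty$ and $\eta\to1$, and every fixed~$h$ eventually satisfies the assumption of~(ii).
Taking $h=2$ gives $\rfix([M])\ge\sigma/8$.
Taking $h$ arbitrarily large gives the two asymptotic equalities, where $\sigma\to0$ in the last one.
\end{proof}

\subsubsection{Arbitrarily Many Alternatives}

For general~$m$, determining $Z(m,N)$ includes determining the size of optimal constant-weight codes, which is open.
We avoid this problem by merging several lists, each of which serves a part of the parameter range.

\begin{proposition}[Merging lists]
\label{prop:merge}
Let $0<\gamma\le1$, and let $L^1,\dots,L^s$ be infinite lists with $\sum_iC_{L^i}(m,N)\ge\gamma Z(m,N)$ for all $m,N\in\N$.
Then $\rfix(\N)\ge\gamma/(4(s+1)^2)$.
\end{proposition}

\begin{proof}
Let $b=s+1$ and $L^0=([k],\{1\},\{1\},\dots)$.
We interleave both the entries and the ranks:
\[
S_{b(l-1)+i+1}=\{\,b(j-1)+i+1: j\in L^i_l\,\}\qquad(0\le i\le s,\ l\in\N).
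\]
Entries with different~$i$ are disjoint, so $S$ is a list.
For $m,N\ge b$, we have $m\le2b\lfloor m/b\rfloor$ and $N\le2b\lfloor N/b\rfloor$, so subadditivity gives
\[
C_S(m,N)\ge\gamma Z(\lfloor m/b\rfloor,\lfloor N/b\rfloor)\ge\gamma Z(m,N)/(4b^2).
\]
For $m<b$, the first entry alone contributes at least $\min\{k,N\}/b\ge Z(m,N)/b^2$.
For $N<b$, at least $m/b\ge Z(m,N)/b^2$ of the first $m$ entries contain rank~1.
Equation~\ref{eq:threshold} completes the proof.
\end{proof}

Our upper bounds rest on one inequality.
Let $n_1,\dots,n_r\in\N$ with $n_{i+1}\ge4n_i$.
The unit vectors $v_i=\one_{[n_i]}/\sqrt{n_i}$ satisfy $\langle v_i,v_{i'}\rangle\le2^{-|i-i'|}$, so $\|\sum_iv_i\|^2\le3r$.
By Cauchy--Schwarz, every vector~$z$ obeys
\begin{equation}
\min_i\frac{z([n_i])}{\sqrt{n_i}}\le\sqrt{3/r}\,\|z\| .
\label{eq:scales}
\end{equation}
We call primes \emph{separated} if each is at least twice the previous one.
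By Bertrand's postulate, $[x,x^2]$ contains $\Omega(\log x)$ separated primes for each $x\ge2$.

\begin{proposition}[Polylogarithmic loss of the best fixed list]
\label{prop:polylog}
For all $1\le t<k$,
\[
\frac{1}{32\,(2+\log_2(k/t))^2}\ \le\ \rfix(\N)\ \le\ O\Big(\frac1{\sqrt{\log(2k/t)}}\Big).
\]
\end{proposition}

\begin{proof}
\emph{Lower bound.}
Let $\mathcal{Y}=\{2t,4t,8t,\dots\}\cap[k]$.
For $y\in\mathcal{Y}$, the list~$L^y$ proceeds in stages $v=1,2,4,\dots$.
Stage~$v$ enumerates a maximum packing of $y$-sets on the ranks $v,\dots,2v-1$.
We also use the constant list $([t],[t],\dots)$, which makes $s=1+\lfloor\log_2(k/t)\rfloor$ lists.

Given $m$ and~$N$, let $v$ be the largest power of two with $2v-1\le N$.
Then $N<4v$, so $Z(m,N)\le4Z(m,v)$.
Together, our lists contribute at least
\[
U=m\min\{v,t\}+\sum_{y\in\mathcal{Y}}y\min\{m,D(v,y)\}.
\]
On the other hand, each integer $z\le\min\{v,k\}$ satisfies $z\le2\min\{v,t\}+\sum_{y\in\mathcal{Y},\,y\le z}y$.
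In any list, at most $D(v,y)$ entries have $y$ or more elements in~$[v]$.
Hence, $Z(m,v)\le2U$, and Proposition~\ref{prop:merge} applies with $\gamma=1/8$.

\emph{Upper bound.}
We may assume $m=\lfloor k/t\rfloor\ge4$.
For a prime $P\in[\sqrt m,m]$, take $m$~sets of the line construction with $y=P$ and replace each point by $t$~features.
This shows $Z(m,tP^2)\ge mtP$.
If a list has ratio at least~$\rho$ at~$m$ for all~$q$, the profile of its first $m$ entries thus satisfies $p([tP^2])/\sqrt{tP^2}\ge\rho\sqrt t$.
Also, $\|p\|^2\le t+k/m\le3t$.
Equation~\ref{eq:scales} with $r=\Omega(\log m)$ separated primes gives $\rho\le3/\sqrt r$.
\end{proof}

\paragraph{Limitations}

The list in Proposition~\ref{prop:polylog} uses maximum packings, and we do not claim that it can be computed efficiently.
Also, its two bounds have different exponents.
Next, we give an explicit list that closes this gap for $t=1$.

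\subsubsection{Overlap One}
\label{sec:progressions}

\paragraph{Construction}

Let $t=1$ and $\Lambda=\ln(ek)$.
Call an integer $d\ge2$ \emph{admissible} if all its prime factors are at least $\min\{d,k\}$.
For admissible~$d$ and $r\in[d]$, form the arithmetic progression
\[
\{\,r+id:0\le i<\min\{d,k\}\,\}.
\]
Let $A$ be the sequence of these sets, ordered first by the modulus~$d$ and then by~$r$.

\begin{example}[Progressions]
For $k=5$, the sequence~$A$ starts with $\{1,3\}$, $\{2,4\}$, $\{1,4,7\}$, $\{2,5,8\}$, $\{3,6,9\}$, $\{1,6,11,16,21\}$.
\end{example}

The sequence~$A$ is a list.
Indeed, progressions with equal moduli are disjoint.
If progressions with moduli $d<d'$ shared two elements, then $id=i'd'$ for some $0<i<\min\{d,k\}$ and some integer~$i'$.
All prime factors of~$d'$ exceed~$i$, so $d'$ would divide~$d$, which is impossible.

Let $T_l$ consist of the $k$~smallest indices~$j$ with $l\in A_j$.
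This transposed sequence~$T$ is a list as well, since two common elements of $T_l$ and~$T_{l'}$ would index two progressions that both contain $l$ and~$l'$.
The \emph{progression list} merges four lists as in Proposition~\ref{prop:merge}: $A$, $T$, the constant list $(\{1\},\{1\},\dots)$, and the list of consecutive disjoint blocks of $k$~ranks.

\paragraph{Quality}

We need a standard sieve estimate, which we reprove in Appendix~\ref{sec:appendix} to have it uniformly in both parameters.

\begin{proposition}[Density of admissible moduli]
\label{prop:sieve}
There is an absolute constant $c_0\in(0,1]$ such that, for all $k\ge2$ and real $x\ge1$, the interval $(x,2x]$ contains at least $c_0x/\Lambda$ admissible integers.
\end{proposition}

\begin{proposition}[Ratio of the progression list]
\label{prop:progressions}
For $t=1$, the progression list has ratio $\Omega(1/\sqrt{\log k})$ for all~$q$ and all~$m$.
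\end{proposition}

\begin{proof}
Let $u,v\in\N$ and $X=\sqrt{u\Lambda/c_0}$.
By Proposition~\ref{prop:sieve}, the moduli in $(X,2X]$ supply at least $u$~progressions.
Thus, the first $u$ entries of~$A$ have moduli at most~$2X$.
At most $u/4$ of them have a modulus below $\sqrt u/2$.
A progression with modulus~$d$ has at least $\min\{d,k,v/d\}-1$ elements in~$[v]$.
Therefore,
\begin{equation}
C_A(u,v)+u\gtrsim u\min\big\{\sqrt u,\ k,\ v/\sqrt{u\Lambda}\big\}.
\label{eq:progressions}
\end{equation}

The bound $Z(m,N)\le N+m\sqrt N$ from Proposition~\ref{prop:johnson} does not use the size limit~$k$.
Applying it to the transposed set system gives $Z(m,N)\le m+N\sqrt m$.
Together with $Z(m,N)\le mk$, we obtain
\[
Z(m,N)\le m+\min\{N,mk\}+B,\qquad B=\min\{mk,\ m\sqrt N,\ N\sqrt m\}.
\]
The constant list contributes~$m$, and the disjoint blocks contribute $\min\{N,mk\}$.
By Proposition~\ref{prop:merge}, it remains to show that the four lists together contribute $\gtrsim B/\sqrt\Lambda$.
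Let $u=\min\{N,k^2\}$, so that $B\le m\sqrt u$.

\emph{Case 1: $u\le m$.}
Then $B\le m\sqrt m$, and Equation~\ref{eq:progressions} gives $C_A(m,N)+m\gtrsim B/\sqrt\Lambda$.

\emph{Case 2: $u\ge m^2$.}
Then $m\sqrt u\le\min\{N,mk\}$, so the disjoint blocks suffice.

\emph{Case 3: $m<u<m^2$.}
If the first $u$ entries of~$A$ use $J$~moduli, then $u\ge J(J+1)/2$, so $J\le\sqrt{2u}\le2k$.
Each integer lies in at most one progression per modulus, hence in at most $2k$ of these entries.
Thus, despite the truncation in the definition of~$T$, we have $C_T(m,N)\ge C_A(u,m)/2$.
Further, $u\le\min\{N,mk\}$ and $m/\sqrt{u\Lambda}\le\sqrt u\le k$.
Equation~\ref{eq:progressions} now gives
\[
2C_T(m,N)+\min\{N,mk\}\ge C_A(u,m)+u\gtrsim m\sqrt{u/\Lambda}\ge B/\sqrt\Lambda .\qedhere
\]
\end{proof}

\subsection{Arbitrary Sequential Methods}
\label{sec:any}

Finally, we let the list depend on the qualities.
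The only remaining handicap is that the user may stop at any time.
For $t=1$, this handicap alone explains the loss of the progression list.

\begin{proposition}[Cost of the option to stop for overlap one]
\label{prop:any-one}
For $t=1$, both $\rany(\N)$ and $\rfix(\N)$ are $\Theta(1/\sqrt{\log k})$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:progressions}, it suffices to bound $\rany(\N)$ from above.
Let $N=k^2$ and $q=\one_{[N]}$, and let $S$ have ratio at least~$\rho$ at every~$m$.
Put $z_l=|S_l\cap[N]|$ for $l\le N^2$.
Each pair of ranks lies in at most one entry, so $\sum_lz_l(z_l-1)\le N^2$.
With $z_l^2\le2z_l(z_l-1)+1$, we get $\|z\|^2\le3N^2$.

For a prime $P\in[k,k^2]$, the line construction with $y=\lfloor N/P\rfloor\le k$ gives $Z(P^2,N)\ge NP/2$.
Hence, $z([P^2])/P\ge\rho N/2$.
Equation~\ref{eq:scales} with $r=\Omega(\log k)$ separated primes yields $\rho\le6/\sqrt r$.
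\end{proof}

For moderately many alternatives, knowing the qualities does help.

\begin{proposition}[Cost of the option to stop for moderately many alternatives]
\label{prop:any-moderate}
For all $M\ge2$, we have $\rany([M])\ge\frac12\min\{\eta,1-1/k\}$.
In the moderate regime, this bound is $\frac12-o(1)$.
\end{proposition}

\begin{proof}
If $t\ge k/2$, the guarantee $t/k$ suffices, so assume $t<k/2$.
Let $x$ maximize $W=\langle q,x\rangle$ subject to $0\le x_j\le1$, $x(\N)\le k$, and $\|x\|^2\le t$.
We may take $x$ to vanish outside the support of~$q$.

Let $p$ be the profile of an optimal list with $m\le M$ entries.
Put $p'_1=p_1$ and $p'_j=\max\{p_j-1/m,0\}$ for $j\ge2$.
By Equation~\ref{eq:johnson},
\[
\|p'\|^2\le p_1/m+\sum_jp_j(p_j-1/m)\le t,
\]
so $\langle q,p'\rangle\le W$.
The vector $m(p-p')$ is the indicator of at most $mk$ ranks other than~1.
Hence,
\begin{equation}
\OPT_m(q)\le mW+\sum_{j=2}^{mk+1}q_j .
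\label{eq:split}
\end{equation}

We obtain the first term from the odd ranks and the second from the even ranks.
Define $x'_{2i-1}=(x_{2i-1}+x_{2i})/2$ and $x'_{2i}=0$.
Then $x'(\N)\le k/2$, $\|x'\|^2\le t$, and $\langle q,x'\rangle\ge W/2$.
Proposition~\ref{prop:rounding}(ii) with $k'=\lceil k/2\rceil$ gives a list on the odd ranks whose first $m$ entries have quality at least $\eta mW/2$, for each $m\le M$.
Add the next $\lfloor k/2\rfloor$ unused even ranks to each entry.
As $q$ is non-increasing, the first $m$ entries gain
\[
\sum_{i\le m\lfloor k/2\rfloor}q_{2i}\ge\frac12\sum_{j=2}^{m(k-1)+1}q_j\ge\frac12\Big(1-\frac1k\Big)\sum_{j=2}^{mk+1}q_j .
\]
Comparing with Equation~\ref{eq:split} proves the claim.
\end{proof}

\section{Related Work}
\label{sec:related}

We discuss work on diverse solutions (cf.~Section~\ref{sec:related:diverse}), on optimization with missing information (cf.~Section~\ref{sec:related:incremental}), and in extremal combinatorics (cf.~Section~\ref{sec:related:extremal}).

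\subsection{Diverse Solutions}
\label{sec:related:diverse}

\cite{bach2023finding} and its journal version~\cite{bach2024alternative} define the model and both search problems.
The former also introduces \emph{Greedy Replacement}, which prompted our notion of a fixed list.
\cite{hunter2016picking} builds fantasy-sports lineups sequentially under the same kind of overlap constraint, but with the goal that at least one lineup wins.
\cite{qin2012diversifying} maximizes the total score of pairwise dissimilar search results and observes that greedy selection can be arbitrarily bad.
There, the similarity graph is arbitrary, whereas ours comes from set overlap.

\cite{fomin2021diverse} proves hardness and fixed-parameter results for diverse matroid bases, and \cite{goswami2026power} approximates the distance between such bases.
In contrast, we keep the dissimilarity constraint exact and approximate quality.
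\cite{engelhardt2026diversity} surveys the wider area.

\subsection{Incremental and Ordinal Optimization}
\label{sec:related:incremental}

The ratio~$\rany$ is a competitive ratio in the sense of incremental maximization~\cite{bernstein2022general, hassin2002robust}, where every prefix of a solution should be good.
Optimization from rankings alone has been studied for matching and clustering~\cite{anshelevich2016blind}.
Fixed lists face both restrictions at once.

\subsection{Extremal Combinatorics}
\label{sec:related:extremal}

Without the size limit, $Z(m,N)$ is a Zarankiewicz number, and the counting in Proposition~\ref{prop:johnson} goes back to~\cite{johnson1962new, kovari1954problem}.
The lower bound in Proposition~\ref{prop:general} adapts the deletion method for independent sets in hypergraphs~\cite{spencer1972turan}.
Its upper bound combines a Tur\'an-type partition with R\"odl's theorem.

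The closest precedents for our results on $t=1$ concern infinite $C_4$-free graphs.
\cite{cilleruelo2014infinite} constructs such graphs with high minimum degree in all initial segments.
\cite[Section~4]{conlon2019short} shows that this minimum degree must lose a factor of order $\sqrt{\log n}$, in analogy to a theorem of Erd\H{o}s on infinite Sidon sets.
Our logarithmic upper bounds follow the same idea of applying Cauchy--Schwarz across scales.
That section also describes the concatenation of finite constructions of doubling size, which we use in Proposition~\ref{prop:polylog}.
Further, \cite[Section~2]{conlon2019short} uses progressions whose differences are prime or free of small prime factors, in order to find independent progressions in sparse graphs.
The transposed list~$T$ resembles a Chinese-remainder code~\cite{goldreich2000chinese}.
Our requirement differs from these works, since we need the incidence count to be near-optimal for all pairs $(m,N)$ at once, with a loss that depends only on~$k$.

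\section{Conclusions and Future Work}
\label{sec:conclusion}

\subsection{Conclusions}

In the worst case, exact sequential search retains a fraction $\Theta(tk^{-t/(t+1)})$ of the simultaneous optimum, and about $\sqrt{t/k}$ for moderately many alternatives.
For strict dissimilarity thresholds, little of this loss is due to the option to stop.
Even a list that sees only the feature ranking reduces the loss from polynomial to polylogarithmic in $k/t$.
These statements concern worst cases and are compatible with the good average behavior reported in~\cite{bach2023finding}.

\subsection{Future Work}

\paragraph{Larger overlap}

For $t\ge2$ and unrestricted~$m$, we did not determine the exponent of the logarithm in $\rfix(\N)$.
Proposition~\ref{prop:polylog} places it between $1/2$ and~$2$.
The order of $\rany(\N)$ is open in this case as well.

\paragraph{Tie-breaking}

We do not know whether a good tie-breaking rule can avoid the upper bounds of Propositions~\ref{prop:general} and~\ref{prop:limit}.

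\paragraph{Other objectives and real data}

One could ask the same questions for min-aggregation or multivariate qualities.
Also, we ran no experiments, and our constants are not tuned for small~$k$.
It remains to be seen whether holding back good features pays off on real datasets.

\appendix

\section{Appendix}
\label{sec:appendix}

This appendix contains the proofs deferred from Sections~\ref{sec:tools}, \ref{sec:exact}, and~\ref{sec:progressions}.

\paragraph{Proof of Proposition~\ref{prop:rounding}}

\begin{proof}
(i) Fix $\theta\in(0,1)$, and let $X$ contain each~$j$ independently with probability~$\theta x_j$.
Let $F$ consist of those $j\in X$ for which $|X\setminus\{j\}|<k'$ and $|(X\setminus\{j\})\cap G_i|<t$ for all~$i$.
If $F$ is non-empty, then $|X|\le k'$ and $|X\cap G_i|\le t$ for all~$i$.
Thus, $F$ always meets the constraints.
For each~$j$, there are at most $M$~conditions, and they are jointly independent of the event $j\in X$.
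By Equation~\ref{eq:chernoff} and $k'\ge t$, each fails with probability at most $(\theta e^{1-\theta})^t$.
Hence,
\[
\mathbb{E}\,Q(F)\ge\theta\big(1-M(\theta e^{1-\theta})^t\big)\langle q,x\rangle .
\]
There are only finitely many possible sets~$F$, so the best of them meets this bound for all~$\theta$.

(ii) Draw $M$ independent copies $X_1,\dots,X_M$ of~$X$.
Prune each as above, with the other $M-1$ unpruned copies in the role of the sets~$G_i$.
Each overlap $|(X_l\setminus\{j\})\cap X_{l'}|$ is a sum of independent 0-1 variables with mean at most $\theta^2\|x\|^2\le\theta t$.
The same estimate therefore yields a list of total quality at least $\eta M\langle q,x\rangle$.
Sorting its entries by decreasing quality gives the claim for every $m\le M$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:limit}}

\begin{proof}
The lower bound is $\rseq(\N)\ge t/k$.
For the upper bound, let $\beta=t^{-1/2}$ and $s=\lceil4k/\ln t\rceil$, so that $\beta^s\le e^{-2k}$.
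Fix $k$ large enough that $t\ge2$ and $s\le t+1$, and let $N\to\infty$.
Take $q=\one_{[N]}$ and $m=D(N,k)$, so that $\OPT_m(q)=mk$.
Split $[N]$ into a small part with $\lfloor\beta N\rfloor$ ranks and a large part with the remaining ranks.

Some run starts with a maximum packing of $k$-sets in the large part.
By Equation~\ref{eq:rodl}, this packing has $((1-\beta)^{t+1}+o(1))m\le(e^{-\sqrt t}+o(1))m$ entries.
As in the proof of Proposition~\ref{prop:general}, only $o(m)$ later entries have more than $t$~features in the large part.

Any other later entry of quality above $t+s$ contains a $(t+1)$-subset of~$[N]$ with at least $s$~elements in the small part.
By a union bound, there are at most $\binom{t+1}{s}\beta^s\binom{N}{t+1}$ such subsets, and each lies in at most one entry.
By Equation~\ref{eq:rodl}, the number of these entries is thus at most
\[
(1+o(1))\binom{t+1}{s}\binom{k}{t+1}\beta^s\,m\le\big(4^ke^{-2k}+o(1)\big)m .
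\]
All remaining entries have quality at most $t+s$.
Consequently,
\[
\rseq(\N)\le e^{-\sqrt t}+(4/e^2)^k+(t+s)/k,
\]
which tends to $1-\tau$ as $k\to\infty$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:sieve}}

\begin{proof}
Let $P$ range over primes.
We use Chebyshev's estimate $\sum_{z<P\le2z}\ln P\gtrsim z$ for $z\ge1$ and Mertens' estimate $\prod_{P<k}(1-1/P)\gtrsim1/\Lambda$.
All primes are admissible, so Chebyshev's estimate settles the case $x<k$.

For $x\ge k$, let $R$ be the set of positive integers without a prime factor below~$k$, including~1.
If $u\in R$, $u\le x/k$, and $x/u<P\le2x/u$, then $uP$ is admissible and lies in $(x,2x]$.
For a given product~$d$, the values $\ln P$ over all its representations sum to at most $\ln d\le\ln(2x)$.
Hence, the number~$K$ of admissible integers in $(x,2x]$ satisfies
\[
K\ln(2x)\gtrsim x\sum_{u\in R,\ u\le x/k}\frac1u .
\]
The last sum is at least~1.
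Every positive integer is an element of~$R$ times a product of primes below~$k$, so the sum is also at least $\ln(x/k)\prod_{P<k}(1-1/P)$.
Thus, it is $\gtrsim(\Lambda+\ln(x/k))/\Lambda\ge\ln(2x)/\Lambda$, and $K\gtrsim x/\Lambda$ follows.
\end{proof}

\end{document}
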